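# THE DONTCHEV–ROCKAFELLAR THEOREM WITHOUT NONDEGENERACY FOR CANONICALLY PERTURBED CONE-REDUCIBLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

We study stationary points of nonlinear and conic programs and, more generally, solutions of variational conditions with a $C^1$ base mapping and $C^2$ constraints $q(x)\in\Theta$, where $\Theta$ is closed, convex and $C^2$-cone reducible. We prove that, under canonical perturbations, the multiplier-free solution map has the Aubin property if and only if it is locally single-valued and Lipschitz continuous. No constraint qualification is assumed, and the multipliers need not be unique. This follows from a stronger result: under Robinson's constraint qualification, metric regularity that persists under small right-hand side perturbations is strong metric regularity. With tilt perturbations alone the equivalence fails, already in $\mathbb R^3$ with two convex quadratic constraints satisfying the Mangasarian–Fromovitz condition.

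Keywords: variational analysis, Aubin property, strong metric regularity, conic programming, tilt stability, topological degree

Classification: 49J53, 90C31, 90C33

## 1. INTRODUCTION

Two Lipschitzian properties dominate the stability theory of optimization problems. The *Aubin property* of a solution map can be tested by coderivatives, but it allows several solutions for the same data. A *single-valued Lipschitzian localization* is what sensitivity analysis and numerical methods usually need. Dontchev and Rockafellar [6] proved that the two coincide for variational inequalities over polyhedra, and hence for the Karush–Kuhn–Tucker (KKT) systems of nonlinear programming. Their theorem was recently extended to second-order cone programs [3], to semidefinite programs [2], and by Ma and Sun [16] to generalized equations over $C^2$-cone reducible sets; see also [11] for composite problems.

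For constraint systems, these equivalence theorems concern the *nondegenerate* case. Indeed, the Aubin property of the canonically perturbed KKT map forces nondegeneracy, and with it uniqueness of the multiplier [14].

Mordukhovich and Outrata [18] worked instead with the mapping
$$\Psi(x)=\nabla f_0(x)+\nabla q(x)^TN_{\mathbb R^s_-}(q(x)),\tag{1.1}$$
in which the multipliers are not unknowns. Under the Mangasarian–Fromovitz Constraint Qualification (MFCQ), they showed that a local minimizer is tilt-stable in the sense of [20] exactly when $\Psi$ is strongly metrically regular. Such multiplier-free mappings can be stable at degenerate points. For their solution maps, the Aubin property was studied through coderivatives in [15], and single-valued Lipschitzian behavior through strict graphical derivatives in [13]. To our knowledge, it has not been determined whether these are the same property. The theorem of [16] does not decide this, since a degenerate feasible set need not be cone reducible.

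We answer the question for every $C^2$-cone reducible constraint set, which covers nonlinear, second-order cone and semidefinite programming. The answer depends on which data are perturbed.

- Suppose that Robinson's constraint qualification holds and that metric regularity persists at all nearby solutions when the right-hand sides are perturbed. Then the mapping is strongly metrically regular (Theorem 3.6). The moduli need not be uniform.
- Consequently, under canonical (tilt and right-hand side) perturbations, the Aubin property of the stationary point map is equivalent to the existence of a single-valued Lipschitzian localization. This needs no constraint qualification (Corollary 3.7).
- With tilt perturbations alone, the mapping (1.1) can be metrically regular under MFCQ while arbitrarily small tilts produce three stationary points (Example 4.1).

The first two results use no optimality, monotonicity, symmetry or definability assumption.

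The use of degree theory and open discrete mappings for this question follows [16], and the isolation of solutions goes back to Fusek [9]. Ouyang and Milzarek [19] recently gave a second subderivative criterion for passing from metric to strong metric regularity of definable prox-regular subdifferentials. Our auxiliary Theorem 3.4 is in the same spirit, and we claim no priority for it in the settings of [16, 19]. The main new step is the treatment of degenerate points. We show that a branch point of the solution map must survive a perturbation of size $t$ within distance $O(\sqrt t)$, whereas its degree of degeneracy cannot.

Section 2 fixes the setting and converts the problem into an equation. Section 3 proves the main results, and Section 4 contains two examples. Section 5 lists some remaining questions.

## 2. BASIC CONSTRUCTIONS AND PRELIMINARIES

We consider the generalized equation
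$$a\in\Psi_p(x):=F(x,p)+N(x,p),\qquad N(x,p):=\nabla_xq(x,p)^TN_\Theta(q(x,p)).\tag{2.1}$$
Here $F\colon\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ is $C^1$, $q\colon\mathbb R^n\times\mathbb R^d\to\mathbb R^s$ is $C^2$, and $N_\Theta$ is the normal cone to a closed convex set $\Theta$, empty outside $\Theta$. Put
$$\Gamma(p):=\{x\mid q(x,p)\in\Theta\},\qquad S(a,p):=\Psi_p^{-1}(a),$$
and fix $\bar x\in S(0,\bar p)$. When $F=\nabla f_0$, the set $S(a,p)$ consists of the stationary points of $f_0-\langle a,\cdot\rangle$ on $\Gamma(p)$. *Canonical perturbations* are the case $F(x,p)=F(x)$, $q(x,p)=q(x)+p$, $\bar p=0$.

Throughout, $\Theta$ is *$C^2$-cone reducible* at each of its points $y$; see [1]. This means that there are a pointed closed convex cone $C\subset\mathbb R^m$ and a $C^2$ mapping $\Xi$ such that $\Xi(y)=0$, $\nabla\Xi(y)$ is onto, and $\Theta$ agrees with $\Xi^{-1}(C)$ near $y$. Polyhedra, Lorentz cones, semidefinite cones and their products have this property. By [24, Exercise 6.7],
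$$N_\Theta(y')=\nabla\Xi(y')^TN_C(\Xi(y'))\quad\text{for }y'\in\Theta\text{ near }y.\tag{2.2}$$

*Robinson's constraint qualification*, which is MFCQ in nonlinear programming, reads
$$\lambda\in N_\Theta(q(\bar x,\bar p)),\quad\nabla_xq(\bar x,\bar p)^T\lambda=0\ \Longrightarrow\ \lambda=0.\tag{2.3}$$
We also use a condition saying that there are enough parameters:
$$\lambda\in\operatorname{span}N_\Theta(q(\bar x,\bar p)),\quad\nabla_xq(\bar x,\bar p)^T\lambda=0,\quad\nabla_pq(\bar x,\bar p)^T\lambda=0\ \Longrightarrow\ \lambda=0.\tag{2.4}$$
*For canonical perturbations (2.4) always holds.* Both conditions persist at nearby feasible pairs $(x,p)$. For (2.3) this follows from the closedness of $\operatorname{gph}N_\Theta$. For (2.4) it follows from (2.2), because (2.4) means that $\nabla(\Xi\circ q)(\bar x,\bar p)$ is onto.

**Definition 2.1. (Lipschitzian and regularity properties)** A multifunction $T$ has the *Aubin property* around $(\bar u,\bar v)\in\operatorname{gph}T$ if there are $\kappa\ge0$ and neighborhoods $U$ of $\bar u$ and $V$ of $\bar v$ with
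$$T(u)\cap V\subset T(u')+\kappa\|u-u'\|\mathbb B\quad\text{for all }u,u'\in U.$$
A multifunction is *metrically regular* around a point of its graph if its inverse has the Aubin property there. It is *strongly metrically regular* if its inverse has a single-valued Lipschitzian localization there.

A continuous mapping $\varphi$ is thus metrically regular around $z$ when, for all $z'$ near $z$ and $y$ near $\varphi(z)$,
$$\text{there is }z''\text{ with }\varphi(z'')=y\text{ and }\|z''-z'\|\le\kappa\|y-\varphi(z')\|.\tag{2.5}$$
We call $\varphi\colon\mathbb R^n\to\mathbb R^n$ *globally regular* if (2.5) holds for all $z',y$ with one $\kappa$. Such a mapping is open and onto. We say that $\varphi$ has *bounded multiplicity* if the cardinalities of its fibers have a finite bound.

If $z$ is isolated in its fiber, the *index* $\operatorname{ind}(\varphi,z)$ is the Brouwer degree of $\varphi$ over $\varphi(z)$ on a small ball around $z$. We use the homotopy invariance of the degree, and the fact that a continuous injection of an open subset of $\mathbb R^n$ into $\mathbb R^n$ is open and has index $\pm1$. We also need the following consequence of the theorem of Chernavskii [4] and Väisälä [25]; see [21, Section I.4]. It is elementary for $n=1$.

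**Lemma 2.2. (open discrete mappings)** Let $\varphi$ be a continuous open mapping from an open subset of $\mathbb R^n$ to $\mathbb R^n$ whose fibers consist of isolated points. Then each $z$ has a neighborhood on which $\varphi$ takes every value at most $|\operatorname{ind}(\varphi,z)|$ times.

The next two lemmas collect essentially known properties of projections; cf. [1, 17]. We prove them in the form needed below.

**Lemma 2.3. (projections onto the feasible sets)** Assume (2.3). There are $\delta>0$ and an open ball $P$ around $\bar p$ with the following property, where $Z:=\operatorname{int}\mathbb B(\bar x;\delta)$ and $X:=\operatorname{int}\mathbb B(\bar x;3\delta)$. For $(z,p)\in Z\times P$, the point $z$ has a unique nearest point $\Pi_p(z)$ in $\Gamma(p)$, and this is the only $x\in X$ with $z-x\in N(x,p)$. Moreover, $x=\Pi_p(z)$ and $x'=\Pi_{p'}(z')$ satisfy
$$\|x-x'\|^2\le2\langle z-z',x-x'\rangle+\|p-p'\|,\quad\text{hence}\quad\|x-x'\|\le2\|z-z'\|+\|p-p'\|^{1/2}.\tag{2.6}$$

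*Proof.* Choose a product of balls around $(\bar x,\bar p)$ on which (2.3) holds at all feasible pairs and $\|\lambda\|\le\mathrm{const}\,\|\nabla_xq(x,p)^T\lambda\|$ for $\lambda\in N_\Theta(q(x,p))$. For such $\lambda$ and $x'\in\Gamma(p')$, convexity gives $\langle\lambda,q(x',p')-q(x,p)\rangle\le0$. By Taylor's formula there is $\rho>0$ such that, within these balls,
$$\langle v,x'-x\rangle\le\rho\|v\|\big(\|x'-x\|^2+\|p'-p\|\big)\quad\text{for }v\in N(x,p),\ x'\in\Gamma(p').\tag{2.7}$$
Take $\delta$ so that $16\rho\delta\le1$ and $X$ lies in the first ball. By Robinson's stability theorem [1, Theorem 2.87], $\operatorname{dist}(\bar x,\Gamma(p))<\delta$ for $p$ in a small ball $P$. Nearest points to $z\in Z$ then lie in $X$, and they satisfy $z-x\in N(x,p)$ by the multiplier rule.

Now let $x,x'\in X$ satisfy $z-x\in N(x,p)$ and $z'-x'\in N(x',p')$. Both normals have length at most $4\delta$, so adding the two instances of (2.7) gives (2.6). This also proves uniqueness. □

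Since $N(x,p)$ is a cone, multiplying $F$ by a positive number only rescales $\Psi_p$. We may therefore assume that $\bar z:=\bar x-F(\bar x,\bar p)\in Z$. Following Robinson [23], define the *normal map*
$$\varphi_p(z):=F(\Pi_p(z),p)+z-\Pi_p(z),\qquad(z,p)\in Z\times P.$$
For $x\in X$ and $z\in Z$, Lemma 2.3 gives
$$\big[x=\Pi_p(z),\ a=\varphi_p(z)\big]\iff\big[x\in S(a,p),\ z=x+a-F(x,p)\big].\tag{2.8}$$
In particular $\varphi_{\bar p}(\bar z)=0$. By (2.6) there is $L>0$ with
$$\|\varphi_p(z)-\varphi_{p'}(z')\|\le L\big(\|z-z'\|+\|p-p'\|^{1/2}\big).\tag{2.9}$$

Fix $(z,p)\in Z\times P$ and put $x:=\Pi_p(z)$, $v:=z-x$. Take a reduction $(\Xi,C)$ at $q(x,p)$, and let $G:=\Xi\circ q$, $A:=\nabla_xG(x,p)$ and $Q:=\nabla^2_{xx}G(x,p)$. Writing $C^\circ$ for the polar cone, we have $C^\circ\cap\ker A^T=\{0\}$ by (2.2) and (2.3). Hence the multiplier set $\Lambda:=\{\lambda\in C^\circ\mid A^T\lambda=v\}$ is nonempty and compact. Define the *critical cone* and the *curvature function* by
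$$\mathcal K:=\{w\mid Aw\in C,\ \langle v,w\rangle=0\},\qquad\vartheta(w):=\max_{\lambda\in\Lambda}\langle\lambda,Q(w,w)\rangle\ \text{ for }w\in\mathcal K,\tag{2.10}$$
with $\vartheta:=\infty$ outside $\mathcal K$.

**Lemma 2.4. (directional derivatives of projections)** As $t\downarrow0$, the quotients $(\Pi_p(z+t\zeta)-x)/t$ converge, uniformly for bounded $\zeta$, to the unique minimizer $\pi(\zeta)$ of $\|w-\zeta\|^2+\vartheta(w)$.

*Proof.* The quotient minimizes $\|w-\zeta\|^2+\vartheta_t(w)$, where $\vartheta_t(w):=-2\langle v,w\rangle/t$ if $x+tw\in\Gamma(p)$, and $\vartheta_t(w):=\infty$ otherwise.

Let $w_t\to w$ along a sequence $t\downarrow0$ with $\vartheta_t(w_t)$ bounded above. For $\lambda\in\Lambda$, expanding $\langle\lambda,G(x+tw_t,p)\rangle\le0$ gives
$$\vartheta_t(w_t)\ge\langle\lambda,Q(w,w)\rangle+o(1).$$
Thus $\vartheta_t(w_t)$ is bounded, so $\langle v,w\rangle=0$. Feasibility gives $Aw\in C$. Hence $w\in\mathcal K$ and $\liminf\vartheta_t(w_t)\ge\vartheta(w)$.

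Conversely, let $w\in\mathcal K$ and $\varepsilon>0$. Since $A\mathbb R^n-C=\mathbb R^m$, conic duality provides $u$ with $Au+Q(w,w)\in C$ and $-\langle v,u\rangle\le\vartheta(w)+\varepsilon$. Then $G(x+tw+\frac12t^2u,p)$ lies within $o(t^2)$ of $C$. Robinson's stability theorem yields $w_t=w+\frac12tu+o(t)$ with $x+tw_t\in\Gamma(p)$, and so
$$w_t\to w,\qquad\lim_{t\downarrow0}\vartheta_t(w_t)\le\vartheta(w)+\varepsilon.\tag{2.11}$$

The quotients are $2$-Lipschitz in $\zeta$ and vanish at $0$, so they have locally uniform subsequential limits. By the two estimates, any such limit $\pi$ is a continuous selection of the monotone mapping $\zeta\mapsto\operatorname{argmin}_w\{\|w-\zeta\|^2+\vartheta(w)\}$. If $w$ is any minimizer for $\zeta$, then $\langle\pi(\zeta+\tau\eta)-w,\eta\rangle\ge0$ for all $\eta$ and $\tau>0$. Letting $\tau\downarrow0$ gives $w=\pi(\zeta)$. Thus the minimizer is unique and all subsequential limits agree. □

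The difference quotients of $\varphi_p$ at $z$ therefore converge locally uniformly to the Lipschitzian, positively homogeneous mapping
$$h(\zeta):=M\pi(\zeta)+\zeta-\pi(\zeta),\qquad M:=\nabla_xF(x,p).\tag{2.12}$$

## 3. FROM METRIC REGULARITY TO STRONG METRIC REGULARITY

We first keep the parameter fixed and express strong metric regularity through the index of the normal map. The following observation is used several times.

**Lemma 3.1. (limits of regular mappings)** Let continuous mappings $\psi_k$, whose domains eventually contain any given ball, converge to $\psi\colon\mathbb R^n\to\mathbb R^n$ uniformly on bounded sets. Suppose there is $\kappa$ such that, for every $R$ and all large $k$, $\psi_k$ satisfies (2.5) whenever $\|z'\|,\|y\|\le R$. Then $\psi$ is globally regular. If, in addition, each $\psi_k$ takes every value at most $j$ times, then so does $\psi$.

*Proof.* For fixed $z'$ and $y$, the points $z''_k$ supplied by (2.5) are bounded, and any cluster point verifies (2.5) for $\psi$. If $\psi(z')=y$, then $z''_k\to z'$. Hence $j+1$ distinct points of $\psi^{-1}(y)$ would produce $j+1$ distinct points of $\psi_k^{-1}(y)$ for large $k$. □

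**Lemma 3.2. (index criterion)** Assume (2.3). Let $(z,p)\in Z\times P$, $x=\Pi_p(z)$ and $a=\varphi_p(z)$, and suppose that $\Psi_p$ is metrically regular around $(x,a)$. Then:

(i) There is $c>0$ with $\|\varphi_p(z')-a\|\ge c\|z'-z\|$ for $z'$ near $z$. Moreover, $h^{-1}(0)=\{0\}$ and $\operatorname{ind}(\varphi_p,z)=\operatorname{ind}(h,0)$.

(ii) The mapping $h$ is globally regular and has bounded multiplicity.

(iii) Strong metric regularity of $\Psi_p$ at $(x,a)$, injectivity of $\varphi_p$ near $z$, and the equality $|\operatorname{ind}(\varphi_p,z)|=1$ are equivalent.

*Proof.* By (2.8) and the Lipschitz continuity of $F$, the mapping $\varphi_p$ is metrically regular around $z$. Lemma 3.1, applied to its difference quotients, shows that $h$ is globally regular.

The isolation statement in (i) is due to Fusek [9]; here is a short proof. Suppose that $h(u)=0$ with $u\ne0$. The mappings $h_k:=h(ku+\cdot)$ vanish at $0$ and have a common Lipschitz constant. A subsequence converges locally uniformly to a Lipschitzian mapping $h_\infty$, which is onto by Lemma 3.1. For $\tau\in\mathbb R$ and large $k$, homogeneity gives
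$$h_k(\zeta+\tau u)=(1+\tau/k)\,h_k\big(\zeta/(1+\tau/k)\big).$$
Hence $h_\infty(\zeta+\tau u)=h_\infty(\zeta)$. The range of $h_\infty$ is then a Lipschitzian image of $u^\perp$ and has measure zero, a contradiction. Thus $h$ is bounded away from zero on the unit sphere, and (i) follows from the uniform convergence of the difference quotients.

Metric regularity persists at nearby points, so the same argument applies there. Therefore $\varphi_p$ is open and has discrete fibers near $z$. By Lemma 2.2, its restriction to some neighborhood of $z$ takes every value at most $|\operatorname{ind}(\varphi_p,z)|$ times. Lemma 3.1 now gives (ii), and we also see that local injectivity is equivalent to $|\operatorname{ind}(\varphi_p,z)|=1$. By (2.8), local injectivity means that $S(a',p)$ has at most one point near $x$ for $a'$ near $a$. Together with metric regularity, this is strong metric regularity. □

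We next treat linear problems over cones. Results of this kind are due to [6, 23] for polyhedra and to [16] beyond them. We give a short direct proof, since our critical cones need not be reducible away from the origin.

**Lemma 3.3. (linear problems over cones)** Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone with projector $\Pi_{\mathcal K}$, and let $H$ be an $n\times n$ matrix. If
$$\psi(z):=H\Pi_{\mathcal K}(z)+z-\Pi_{\mathcal K}(z)$$
is globally regular and has bounded multiplicity, then it is a homeomorphism of $\mathbb R^n$.

*Proof.* The projector maps $\psi^{-1}(y)$ bijectively onto the solution set of
$$y\in Hw+N_{\mathcal K}(w).\tag{3.1}$$
We use induction on $\dim\mathcal K$, the case $\mathcal K=\{0\}$ being trivial. The mapping $\psi$ commutes with translations orthogonal to $\operatorname{span}\mathcal K$. Compressing $H$ to this subspace therefore preserves both the hypotheses and the conclusion, and we may assume $\operatorname{int}\mathcal K\ne\emptyset$. Since $\psi$ is open and agrees with $H$ on $\mathcal K$, the matrix $H$ is invertible. This settles the case $\mathcal K=\mathbb R^n$, so suppose that $\mathcal K^\circ\ne\{0\}$.

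*Step 1: faces.* For $\mu\in\mathcal K^\circ\setminus\{0\}$, let $\psi_\mu$ be the mapping formed with $H$ and the lower-dimensional cone $\mathcal K_\mu:=\mathcal K\cap\mu^\perp$. The point $\Pi_{\mathcal K}(z+\tau\mu)$ minimizes $\frac12\|w-z\|^2-\tau\langle\mu,w\rangle$ over $\mathcal K$. The penalty $-\langle\mu,w\rangle$ is nonnegative on $\mathcal K$ and vanishes exactly on $\mathcal K_\mu$, so this point tends to $\Pi_{\mathcal K_\mu}(z)$ as $\tau\to\infty$. Consequently
$$\psi(\cdot+\tau\mu)-\tau\mu\to\psi_\mu\quad\text{locally uniformly}.\tag{3.2}$$
By Lemma 3.1 and the induction hypothesis, $\psi_\mu$ is a homeomorphism.

*Step 2: for $y\in\mathcal K^\circ$, every nonzero solution of (3.1) lies in $\operatorname{int}\mathcal K$ and thus equals $H^{-1}y$.* Indeed, $0$ solves (3.1) for such $y$. A solution $w$ on the boundary of $\mathcal K$ belongs to some $\mathcal K_\mu$. Both $w$ and $0$ then solve (3.1) with $\mathcal K_\mu$ in place of $\mathcal K$, so $w=0$ by Step 1.

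*Step 3: some $y\in\mathcal K^\circ$ satisfies $H^{-1}y\notin\mathcal K$.* Suppose instead that $H^{-1}\mathcal K^\circ\subset\mathcal K$, and take $y\in\mathcal K^\circ\setminus\{0\}$. Then $H^{-1}y$ is a nonzero solution of (3.1), so it lies in $\operatorname{int}\mathcal K$. Since $\psi$ is onto, $-y=Hu+\mu$ for some $u\in\mathcal K$ and $\mu\in\mathcal K^\circ$. It follows that
$$0=H^{-1}y+u+H^{-1}\mu\in\operatorname{int}\mathcal K,$$
which contradicts $\mathcal K\ne\mathbb R^n$.

*Step 4: the degree.* The vector $y$ from Step 3 is nonzero, and $\psi^{-1}(y)=\{y\}$ by Step 2. By homogeneity and (3.2), the difference quotients of $\psi$ at $y$ converge to the homeomorphism $\psi_y$. Hence $\operatorname{ind}(\psi,y)=\pm1$. The set $\psi^{-1}(0)$ is a finite cone, so it equals $\{0\}$ and $\|\psi(z)\|\ge c\|z\|$ for some $c>0$. The degrees over $0$ and over $y$ on a large ball therefore agree, which gives $\operatorname{ind}(\psi,0)=\pm1$. By Lemma 2.2, $\psi$ is injective near $0$, and by homogeneity it is injective everywhere. □

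This yields two situations in which tilt perturbations suffice.

**Theorem 3.4. (tilt perturbations alone)** Assume (2.3), and let $\Psi_{\bar p}$ be metrically regular around $(\bar x,0)$. Form $\mathcal K$, $\vartheta$ and $M$ at $(\bar x,\bar p)$ with $v=-F(\bar x,\bar p)$. Then $\Psi_{\bar p}$ is strongly metrically regular at $(\bar x,0)$ in each of the following cases.

(a) There is a symmetric matrix $B$ with $\vartheta(w)=\langle w,Bw\rangle$ on $\mathcal K$. This holds if the multiplier is unique.

(b) $\langle w,Mw\rangle+\vartheta(w)\ge0$ on $\mathcal K$. This holds if $F(\cdot,\bar p)=\nabla f_0$ and $\bar x$ is a local minimizer of $f_0$ on $\Gamma(\bar p)$.

*Proof.* By Lemma 3.2, it suffices to show that $|\operatorname{ind}(h,0)|=1$.

In case (a), put $\theta(\zeta):=\zeta-B\pi(\zeta)$. The optimality condition for $\pi(\zeta)$ says that $\theta(\zeta)-\pi(\zeta)\in N_{\mathcal K}(\pi(\zeta))$, that is, $\pi=\Pi_{\mathcal K}\circ\theta$. Thus the Lipschitzian mapping $\theta$ has the Lipschitzian left inverse $u\mapsto u+B\Pi_{\mathcal K}(u)$. Its range is closed and open, so $\theta$ is a bi-Lipschitzian homeomorphism of $\mathbb R^n$. Moreover, $h=\psi\circ\theta$, where $\psi$ is the mapping of Lemma 3.3 with $H=M+B$. Lemmas 3.2(ii) and 3.3 show that $h$ is a homeomorphism.

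In case (b), write $\pi=\pi(\zeta)$. Minimality along the ray through $\pi$ gives $\langle\pi,\zeta-\pi\rangle=\vartheta(\pi)$, so $\langle\pi,h(\zeta)\rangle\ge0$. From (2.6) we have $\langle\pi,\zeta\rangle\ge\frac12\|\pi\|^2$. If $(1-\tau)h(\zeta)+\tau\zeta=0$ with $0<\tau\le1$, taking the inner product with $\pi$ gives $\pi=0$. Then $h(\zeta)=\zeta$, and hence $\zeta=0$. The case $\tau=0$ is covered by Lemma 3.2(i). This homotopy shows that $\operatorname{ind}(h,0)=1$.

Finally, at a local minimizer the points $w_t$ of (2.11) satisfy
$$0\le2t^{-2}\big(f_0(\bar x+tw_t)-f_0(\bar x)\big)=\vartheta_t(w_t)+\langle w,Mw\rangle+o(1),$$
which gives the inequality in (b). □

At a general degenerate point neither condition holds, and $|\operatorname{ind}(h,0)|$ can exceed one. We will exclude this by moving the parameter. The persistence of branch points under approximation is familiar in the theory of open discrete mappings. We need the following quantitative form.

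**Lemma 3.5. (persistence of branching)** Let $0<c\le L$, $R:=(L/c+3)/c$ and $0<\varepsilon\le r/R$. Let $\psi_0,\psi\colon\mathbb B(0;r)\to\mathbb R^n$ be continuous and satisfy
$$c\|z\|\le\|\psi_0(z)\|\le L\|z\|,\qquad\|\psi(z)-\psi_0(z)\|\le\varepsilon.$$
If $\psi$ is injective near each point of $\operatorname{int}\mathbb B(0;R\varepsilon)$, then $\psi$ has exactly one zero in $\mathbb B(0;r)$, and $|\operatorname{ind}(\psi_0,0)|=1$.

*Proof.* Let $D$ be the open ball around $0$ of radius $(L/c+2)\varepsilon$, and put
$$U:=\{z\mid\|z\|<R\varepsilon,\ \psi(z)\in D\}.$$
All zeros of $\psi$ lie in $\mathbb B(0;\varepsilon/c)$, and this ball is contained in $U$. On the sphere $\|z\|=R\varepsilon$ we have $\psi(z)\notin D$. Hence $\psi\colon U\to D$ is a proper local homeomorphism, and therefore a covering.

Since $D$ is simply connected, every component of $U$ is mapped homeomorphically onto $D$. The connected set $\mathbb B(0;\varepsilon/c)$ lies in one component, so $\psi$ has exactly one zero, of index $\pm1$. On the sphere we also have $\|\psi-\psi_0\|<\|\psi_0\|$. Thus $\psi$ and $\psi_0$ have the same degree over $0$. □

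We can now prove the main result.

**Theorem 3.6. (persistent metric regularity is strong)** Assume (2.3) and (2.4). Suppose that $\Psi_p$ is metrically regular around $(x,a)$ for every $(a,p,x)\in\operatorname{gph}S$ near $(0,\bar p,\bar x)$. Then $\Psi_p$ is strongly metrically regular at $(x,a)$ for every such triple sufficiently close to $(0,\bar p,\bar x)$, and $S$ has a single-valued continuous localization $\sigma$ around $(0,\bar p)$ for $\bar x$.

If the mappings $S(\cdot,p)$ satisfy the inclusion of Definition 2.1 with a constant $\kappa$ and neighborhoods of $0$ and $\bar x$ independent of $p$ near $\bar p$, then there is $\ell\ge0$ such that, near $(0,\bar p)$,
$$\|\sigma(a,p)-\sigma(a',p')\|\le\kappa\|a-a'\|+\ell\|p-p'\|^{1/2}.\tag{3.3}$$

*Proof.* Choose an open neighborhood $\Omega\subset Z\times P$ of $(\bar z,\bar p)$ such that, for $(z,p)\in\Omega$ and $x=\Pi_p(z)$, conditions (2.3) and (2.4) hold at $(x,p)$ and $\Psi_p$ is metrically regular around $(x,\varphi_p(z))$. Call $(z,p)\in\Omega$ a *branch point* if $\varphi_p$ is not injective on any neighborhood of $z$. We claim that there are none, and argue by contradiction.

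*Step 1: a least degenerate branch point.* For $(z,p)\in\Omega$, put $x:=\Pi_p(z)$, $E:=\operatorname{span}N_\Theta(q(x,p))$ and
$$\nu(z,p):=\dim E+\dim\big(E\cap\ker\nabla_xq(x,p)^T\big).$$
Choose a branch point $(z_0,p_0)$ with the smallest value of $\nu$, and let $x_0:=\Pi_{p_0}(z_0)$, $a_0:=\varphi_{p_0}(z_0)$. Take a reduction $(\Xi,C)$ at $q(x_0,p_0)$ with $C\subset\mathbb R^m$, and form $G$, $A$ and $Q$ at $(x_0,p_0)$ as in Section 2. By (2.2), near $(z_0,p_0)$ we have
$$\nu(z,p)=\dim E'+\dim\big(E'\cap\ker\nabla_xG(x,p)^T\big),\qquad E':=\operatorname{span}\big(C^\circ\cap G(x,p)^\perp\big).$$
Since $C$ is pointed, $\nu(z_0,p_0)=m+\dim\ker A^T$. Nearby, the first summand is at most $m$, with equality only if $G(x,p)=0$. The second is at most $\dim\ker A^T$. By minimality, every branch point $(z,p)$ near $(z_0,p_0)$ therefore satisfies
$$G(x,p)=0,\qquad\dim\ker\nabla_xG(x,p)^T=\dim\ker A^T.\tag{3.4}$$

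If $\ker A^T=\{0\}$, the multiplier at $x_0$ is unique. Theorem 3.4(a), applied to $F-a_0$ at $(x_0,p_0)$, and Lemma 3.2(iii) then show that $(z_0,p_0)$ is not a branch point. Hence there is $\mu\ne0$ with $A^T\mu=0$. By (2.4),
$$e:=\nabla_pG(x_0,p_0)^T\mu\ne0.$$

*Step 2: branching survives a change of the parameter.* Put $p_t:=p_0+te$ for small $t>0$, and consider
$$\psi_0:=\varphi_{p_0}(z_0+\cdot)-a_0,\qquad\psi:=\varphi_{p_t}(z_0+\cdot)-a_0.$$
By Lemma 3.2(i) and (2.9), these satisfy the inequalities of Lemma 3.5 with $\varepsilon=L(t\|e\|)^{1/2}$ and with $c,r$ independent of $t$. By Lemma 3.2(iii), $|\operatorname{ind}(\psi_0,0)|\ne1$. Hence, for every small $t$, there is a branch point $(z_t,p_t)$ with $\|z_t-z_0\|=O(\sqrt t)$. By (2.6), the points $x_t:=\Pi_{p_t}(z_t)$ satisfy
$$\Delta_t:=x_t-x_0=O(\sqrt t).$$

*Step 3: the degeneracy does not survive.* Put $A_t:=\nabla_xG(x_t,p_t)$. Taylor's formula and the first equality in (3.4) give
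$$0=A\Delta_t+t\nabla_pG(x_0,p_0)e+\tfrac12Q(\Delta_t,\Delta_t)+o(t),\tag{3.5}$$
$$A_t\Delta_t=A\Delta_t+Q(\Delta_t,\Delta_t)+o(t).\tag{3.6}$$
In particular, $A_t\Delta_t=O(t)$. Since $A_t\to A$ and the kernels of the transposes have equal dimension by (3.4), there are $\mu_t\in\ker A_t^T$ with $\mu_t\to\mu$. Therefore
$$\langle\mu,A_t\Delta_t\rangle=\langle\mu-\mu_t,A_t\Delta_t\rangle=o(t).$$
Pairing (3.6) with $\mu$ gives $\langle\mu,Q(\Delta_t,\Delta_t)\rangle=o(t)$. Pairing (3.5) with $\mu$ then gives $t\|e\|^2=o(t)$, a contradiction.

Thus $\Omega$ contains no branch points. The assertion on strong metric regularity follows from (2.8) and Lemma 3.2(iii).

*Step 4: the localization.* Apply Lemma 3.5 to $\psi_0=\varphi_{\bar p}(\bar z+\cdot)$ and $\psi=\varphi_p(\bar z+\cdot)-a$, with a fixed small $r$ and $\varepsilon=r/R$. For $(a,p)$ near $(0,\bar p)$, the equation $\varphi_p(z)=a$ has exactly one solution $z(a,p)$ in $\mathbb B(\bar z;r)$. By uniqueness and compactness it is continuous in $(a,p)$. By (2.8), $\sigma(a,p):=\Pi_p(z(a,p))$ is a single-valued continuous localization of $S$.

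Under the uniformity assumption, $\sigma(\cdot,p)$ is $\kappa$-Lipschitz on a smaller neighborhood independent of $p$. Put $z':=z(a,p')$ and $a'':=\varphi_p(z')$. Then $\|a''-a\|\le L\|p-p'\|^{1/2}$, and $\sigma(a'',p)=\Pi_p(z')$ by uniqueness. Hence
$$\|\sigma(a,p)-\sigma(a,p')\|\le\kappa\|a-a''\|+\|\Pi_p(z')-\Pi_{p'}(z')\|\le(\kappa L+1)\|p-p'\|^{1/2}.$$
This proves (3.3). □

**Corollary 3.7. (Dontchev–Rockafellar theorem without nondegeneracy)** Let the perturbations in (2.1) be canonical or, more generally, satisfy (2.4). Then $S$ has the Aubin property around $((0,\bar p),\bar x)$ if and only if it has a single-valued Lipschitzian localization there.

*Proof.* Only necessity of the localization needs proof. Assume the Aubin property, and let $\lambda$ satisfy the premises of (2.3). For $e\in\mathbb R^d$ and small $t>0$ there are $x_t\in S(0,\bar p+te)$ with $x_t-\bar x=O(t)$. Their feasibility gives
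$$0\ge\langle\lambda,q(x_t,\bar p+te)-q(\bar x,\bar p)\rangle=t\langle\nabla_pq(\bar x,\bar p)^T\lambda,e\rangle+o(t).$$
Since $e$ is arbitrary, $\nabla_pq(\bar x,\bar p)^T\lambda=0$, and $\lambda=0$ by (2.4). Thus (2.3) holds. The Aubin property also implies the metric regularity hypothesis of Theorem 3.6. That theorem gives a single-valued localization, which is Lipschitzian by the Aubin property. □

Under (2.3) the graph of $S$ is locally closed. Hence, under (2.3) and (2.4), the coderivative criterion [24, Theorem 9.40] applied to $S$ characterizes local uniqueness together with Lipschitzian dependence. Taking $q(x,p)=x$ in Corollary 3.7 recovers the equivalences of [6, 16] for polyhedra and for sets reducible at every point.

We close this section by returning to the mapping studied in [18].

**Corollary 3.8. (nonlinear programs under MFCQ)** Let $\bar x$ be a stationary point of the $C^2$ program of minimizing $f_0(x)$ subject to $q(x)\le0$. Suppose that MFCQ holds at $\bar x$ and that the mapping (1.1) is metrically regular around $(\bar x,0)$. If the Constant Rank Constraint Qualification (CRCQ) holds at $\bar x$, or the multiplier is unique, or $n\le2$, then (1.1) is strongly metrically regular there. If $\bar x$ is a local minimizer, then it is tilt-stable.

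*Proof.* Under CRCQ, the expression maximized in (2.10) is independent of the multiplier for $w\in\mathcal K$; see [10, Proposition 5.3] and [5, Theorem 3.1(i)]. If $n\le2$, then either $v=0$ and $\Lambda=\{0\}$, or $\mathcal K$ lies in a line. Theorem 3.4(a) therefore applies in all three cases.

At a local minimizer, Theorem 3.4(b) gives strong metric regularity. Under MFCQ this is equivalent to tilt stability by [18, Theorem 3.2]. □

For related results on metric regularity of subdifferentials at minimizers, see [8, 19].

## 4. ILLUSTRATIVE EXAMPLES

A piecewise quadratic function can have a metrically regular gradient that is not locally injective [12]. Our first example shows the same behavior for (1.1) with quadratic data and convex constraints. Thus (2.4) cannot be omitted from Theorem 3.6 or Corollary 3.7.

**Example 4.1. (metric regularity without uniqueness under MFCQ)** Consider the program
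$$\text{minimize }\ x_3-x_1^2-x_2^2\quad\text{subject to}\quad\tfrac32x_1^2-x_3\le0,\quad\tfrac32x_2^2-x_3\le0.\tag{4.1}$$
The origin is stationary and satisfies MFCQ. Write $u=(x_1,x_2)$, and let $T(u)$ be the set of vectors $((3\lambda_1-2)u_1,(3\lambda_2-2)u_2)$ with $\lambda\ge0$, $\lambda_1+\lambda_2=1$, and $\lambda_i=0$ when $|u_i|<\|u\|_\infty$. For $a_3<1$, the inclusion $a\in\Psi(x)$ is equivalent to
$$x_3=\tfrac32\|u\|_\infty^2,\qquad\frac{(a_1,a_2)+2a_3u}{1-a_3}\in T(u).\tag{4.2}$$
The solutions of $y\in T(u)$ are the following.

| Case | Solution $u$ | Valid when |
|---|---|---|
| $\lambda=(1,0)$ | $(y_1,-y_2/2)$ | $\lvert y_2\rvert\le2\lvert y_1\rvert$ |
| $\lambda=(0,1)$ | $(-y_1/2,y_2)$ | $\lvert y_1\rvert\le2\lvert y_2\rvert$ |
| $u_1=u_2$ | $-(y_1+y_2)(1,1)$ | $(y_1+2y_2)(2y_1+y_2)\ge0$ |
| $u_1=-u_2$ | $(y_2-y_1)(1,-1)$ | $(y_1-2y_2)(2y_1-y_2)\ge0$ |

Each of the four lines $y_2=\pm2y_1$ and $y_1=\pm2y_2$ bounds exactly two of these regions. Away from the origin, those two regions lie on opposite sides of the line, and their formulas agree on it. All formulas vanish at the origin, and the regions cover the plane. Hence every solution can be continued along every segment in the $y$-plane. The four linear mappings have norm at most $2$, so
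$$T^{-1}(y)\subset T^{-1}(y')+2\|y-y'\|\mathbb B\quad\text{for all }y,y'.$$

The left-hand side of the inclusion in (4.2) is smooth, and its derivative in $u$ vanishes at $a=0$. The implicit mapping theorem for metrically regular generalized equations [7, Section 3F] gives the Aubin property of $a\mapsto u$. Since $x_3$ is a locally Lipschitzian function of $u$, the mapping $\Psi$ is metrically regular around $(0,0)$.

It is not strongly metrically regular, because the tilt $a=(\varepsilon,0,0)$ with $\varepsilon\ne0$ has the three stationary points
$$(\varepsilon,0,\tfrac32\varepsilon^2),\qquad(-\varepsilon,\varepsilon,\tfrac32\varepsilon^2),\qquad(-\varepsilon,-\varepsilon,\tfrac32\varepsilon^2).$$
By Corollary 3.8, neither the number of variables nor the number of constraints can be reduced.

Theorem 3.6 predicts that arbitrarily small right-hand side perturbations destroy metric regularity nearby. To see this directly, add $\frac32t^2$ to the first constraint function, where $t>0$. The point $x^t=(0,t,\frac32t^2)$ is stationary for the tilt $(0,-t,0)$, with multiplier $(\frac23,\frac13)$. Any stationary point near $x^t$ for the tilt $(\varepsilon,-t,0)$ satisfies
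$$\varepsilon=x_1(t/x_2-1)=O(\|x-x^t\|^2).$$
For fixed $t$ and $\varepsilon\to0$, there is therefore no stationary point within distance $O(|\varepsilon|)$ of $x^t$.

The second example shows that the hypothesis of Theorem 3.6 implies neither nondegeneracy nor the conditions of Theorem 3.4.

**Example 4.2. (a stable degenerate saddle point)** In $\mathbb R^4$, take the objective $x_3+x_1^2+x_2^2-x_4^2$ and the constraints $\frac32x_i^2-x_3+p_i\le0$ for $i=1,2$. For small $(a,p)$, stationarity means that $x_4=-a_4/2$, that $x_3=\max_i(\frac32u_i^2+p_i)$, and that $u=(x_1,x_2)$ minimizes the strongly convex function
$$(1-a_3)\max_i\big(\tfrac32u_i^2+p_i\big)+\|u\|^2-a_1u_1-a_2u_2.$$
The solution is Lipschitzian in $a$ uniformly in $p$, so all assumptions of Theorem 3.6 hold at the origin.

There the multipliers form a segment and CRCQ fails. On $\mathcal K=\{w\mid w_3=0\}$ we have $\vartheta(w)=3\max\{w_1^2,w_2^2\}$, which is not quadratic. Condition (b) of Theorem 3.4 fails in the direction of $x_4$.

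For $a=(7t,7t,0,0)$, the solution has $u=(2t,2t)$ when $p=0$ and $u=(7t/5,7t/2)$ when $p=(16t^2,0)$. Thus the exponent $1/2$ in (3.3) cannot be improved, as Robinson's example [22] also shows in the convex case.

## 5. CONCLUDING REMARKS

For $C^2$-cone reducible constraints, the passage from the Aubin property to local uniqueness does not depend on nondegeneracy of the given problem. It is enough that the parameters can remove the degeneracy, as expressed by (2.4), and right-hand side perturbations always can. Example 4.1 shows that tilt perturbations cannot replace them.

Our results identify two stability properties with each other. They do not provide a test for either one in terms of the derivatives of the data at the reference point. Two further questions remain. The first is to describe the degenerate feasible sets for which tilt perturbations suffice for every $F$; Theorem 3.4(a) gives only a sufficient condition. The second is whether Theorem 3.6 holds when $\Theta$ is reducible at the reference point alone. Our proof uses reducibility at nearby points both to isolate solutions and to analyze a least degenerate branch point.
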